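# Cancellation Is the Only Obstruction to Scale-Invariant Martingale and Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Qian, Rakhlin and Zhivotovskiy (2026) showed that scale-invariant bounds on self-normalized martingales, and doubly uniform regret bounds for linear regression, hold in dimension one and fail in higher dimension. We determine when such bounds hold under arbitrary polynomial constraints on the parameter direction and on the covariates. This includes sparse, low-rank, nonnegative and semidefinite models, and every model that is polynomial in its parameters and has a free amplitude.

The answer is given by one quantity, the *cancellation depth*. It counts how often an observer of the covariates must change coordinates so that $\langle\theta,x_t\rangle$ is never a small sum of large terms. If the depth is finite, the self-normalized martingale and the minimax regret are both $O(\log T)$, with no dependence on any norm. If it is infinite, both are at least $T/2$ for every $T$. Thus there are no intermediate rates, and every nontrivial bound is assembled from finitely many copies of the one-dimensional one.

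When covariates can be rescaled freely, the depth is zero or infinite, and we give a decidable criterion for telling which. For a semialgebraic closed convex cone and its dual, logarithmic bounds hold exactly when the cone is polyhedral.

## 1 Introduction

This is a whodunit in three acts. The victim is an inequality that is alive in dimension one and dead in dimension two. Dimension is the obvious suspect, and it will turn out to be innocent.

**Act I: Scale-invariant martingale bounds.** Let $X_t\in\mathbb R^d$ be predictable, let $Y_t$ be bounded martingale differences, and put $S_T=\sum_{t\le T}Y_tX_t$ and $V_T=\sum_{t\le T}X_tX_t^\top$. The extent to which a linear model with parameter set $\Theta$ can fit pure noise is measured by

$$
R_T=\sup_{\theta\in\Theta}\frac{\langle\theta,S_T\rangle^2}{\theta^\top V_T\theta}. \tag{1}
$$

For $\Theta=\mathbb R^d$ this is $S_T^\top V_T^\dagger S_T$. The ratio has no units, but the standard bounds on it involve a regularizer, a norm bound or a condition number (de la Peña, Lai and Shao, 2009; Abbasi-Yadkori, Pál and Szepesvári, 2011).

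Chen et al. (2026) proved that this cannot be avoided in general. For $d=1$ one always has $\mathbb ER_T=O(\log T)$. For $d\ge2$, adaptively chosen covariates bring $\mathbb ER_T$ arbitrarily close to the trivial bound $T$.

**Act II: Doubly uniform regret.** The regret of the Vovk–Azoury–Warmuth forecaster depends on the norms of the comparator and the covariates (Vovk, 2001; Azoury and Warmuth, 2001). Gaillard et al. (2019) asked whether both dependences can be removed. Regret and martingale inequalities are closely linked (Rakhlin and Sridharan, 2014, 2017), and Chen et al. obtained the same answer for regret: yes for $d=1$, and no otherwise.

One response is to restrict the *law* of the covariates. Chen et al. assume smoothness, and Chen and Yu (2026) determine the resulting minimax rate. We keep the covariates fully adversarial and consider the *geometry* of the problem: the parameter lies in a set $\Theta$ and the covariates in a set $\mathcal X$. For which pairs $(\Theta,\mathcal X)$ does a scale-free theory exist?

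For bounded classes, online learnability is characterized by the sequential fat-shattering dimension (Rakhlin, Sridharan and Tewari, 2015), or equivalently by model-theoretic stability (Chase and Freitag, 2019; Anderson and Benedikt, 2025). Our classes are unbounded, and clipping them changes the answer. The clipped one-dimensional class already has infinite sequential fat-shattering dimension.

**Act III: Sums of one-dimensional problems.** Suppose that $\theta$ and $x$ have nonnegative entries. If $\langle\theta,x\rangle$ is bounded, so is each term $\theta_jx_j$. The problem splits into $d$ one-dimensional problems, and logarithmic bounds follow in every dimension.

Now let $\theta\in\mathbb R^2$ be arbitrary and let $x_t$ lie on the unit circle. In any fixed coordinates, huge terms can cancel. After seeing $x_1$, however, we can write

$$
\langle\theta,x_t\rangle=\langle\theta,x_1\rangle\langle x_t,x_1\rangle+\langle\theta,x_1^\perp\rangle\langle x_t,x_1^\perp\rangle .
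$$

If all predictions are at most $1$ in absolute value, the two terms are at most $1$ and $2$. One change of coordinates has removed the cancellation for good.

Avoiding cancellation is a familiar principle in numerical analysis (Demmel et al., 2008). Here it looks like one sufficient condition among many. Our main result is that it is also necessary.

**Finale.** For every semialgebraic cone $\Theta$ and semialgebraic set $\mathcal X$, we define the cancellation depth $\mathfrak n\in\{0,1,\dots,\infty\}$ and prove the following.

- If $\mathfrak n<\infty$, then (1) and the minimax regret are $O(d(\mathfrak n+1)\log T)$ up to an additive constant. The martingale bound holds with high probability, uniformly in time, and has no regularizer. The regret is also $\Omega(\mathfrak n\log T)$ as $T\to\infty$.
- If $\mathfrak n=\infty$, then the worst-case expectation of (1) and the minimax regret are at least $T/2$ for every $T$. For (1), the constant $1/2$ is best possible.
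- If $\mathcal X$ is also a cone, then $\mathfrak n\in\{0,\infty\}$, and an explicit first-order condition decides between the two.

The main work is the converse direction, which builds an adversary knowing only that cancellation cannot be removed.

## 2 Preliminaries

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is. A *cone* is a set closed under multiplication by positive numbers; it need not be convex.

Throughout, $\Theta\subseteq\mathbb R^d$ is a nonempty semialgebraic cone and $\mathcal X\subseteq\mathbb R^d$ is a nonempty semialgebraic set. The cone assumption costs nothing for (1), which is homogeneous in $\theta$. The symbol $\lesssim$ hides absolute constants. The letters $A,A_0$ denote constants depending only on $(\Theta,\mathcal X)$.

Nonlinear models enter by lifting. If $f(w,z)$ is polynomial in $w$ with coefficients semialgebraic in $z$, then $af(w,z)=\langle\theta,x\rangle$. Here $\theta$ is $a$ times the vector of monomials of $w$, and $x$ is the vector of coefficients.

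With $0/0=0$ in (1), define

$$
\mathcal R(T)=\sup\mathbb ER_T .
$$

The supremum is over predictable $\mathcal X$-valued processes $(X_t)$ and martingale differences $(Y_t)$ with $|Y_t|\le1$.

### 2.1 The prediction game

In round $t$ the environment shows $x_t\in\mathcal X$, the learner predicts $\hat y_t$, and the environment shows $y_t\in[-1,1]$. We write $\mathcal V(T)$ for the minimax expected value of

$$
\sum_{t=1}^T(\hat y_t-y_t)^2-\inf_{\theta\in\Theta}\sum_{t=1}^T(\langle\theta,x_t\rangle-y_t)^2 .
$$

### 2.2 Cancellation depth

For a basis $E=(e_1,\dots,e_d)$, write $x=\sum_jx^E_je_j$ and $\theta_j^E=\langle\theta,e_j\rangle$. Then $\langle\theta,x\rangle=\sum_j\theta^E_jx^E_j$. The size of the largest term is

$$
[\theta,x]_E=\max_j|\theta^E_jx^E_j| .
$$

A *rule with memory $i$* is a semialgebraic map that assigns a basis to each $i$-tuple of vectors in $\mathbb R^d$. A rule with memory $0$ is a fixed basis.

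**Definition.** The pair $(\Theta,\mathcal X)$ has *cancellation depth at most $n$* if there are a constant $C$ and finite sets $\mathcal E_0,\dots,\mathcal E_n$ of rules, with memories $0,\dots,n$, such that the following holds. For every $T$, every $\theta\in\Theta$ and all $x_1,\dots,x_T\in\mathcal X$ with $\max_t|\langle\theta,x_t\rangle|\le1$, there are $m\le n$, times $0=t_0<t_1<\dots<t_{m+1}=T+1$ and rules $E_i\in\mathcal E_i$ with

$$
[\theta,x_t]_{E_i(x_{t_1},\dots,x_{t_i})}\le C\qquad\text{for } t_i<t<t_{i+1},\quad 0\le i\le m .
$$

The *cancellation depth* $\mathfrak n$ is the least such $n$, or $\infty$ if there is none.

The two examples of Act III have depth $0$ and depth at most $1$.

## 3 Self-normalized martingales and online prediction under constraints

### 3.1 Finite depth: logarithmic bounds

**Theorem 1.** *If $\mathfrak n<\infty$, then for all $T\ge2$,*

$$
\max\{\mathcal R(T),\mathcal V(T)\}\lesssim d(\mathfrak n+1)\log T+A .
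$$

Both bounds follow from one covering lemma. An *expert* is a sequence $g$ of Borel maps $g_t:\mathcal X^t\to\mathbb R$.

**Lemma 2.** *Let $\mathfrak n<\infty$, $T\ge1$ and $\epsilon\in(0,1]$. There is a set of at most $A_0(T/\epsilon^2)^{(\mathfrak n+1)(d+1)}$ experts with the following property. Whenever $\theta\in\Theta$ and $x_1,\dots,x_T\in\mathcal X$ satisfy $\max_t|\langle\theta,x_t\rangle|\le1$, some expert in the set has*

$$
|g_t(x_1,\dots,x_t)-\langle\theta,x_t\rangle|\le\epsilon\qquad\text{for all }t\le T.
$$

An expert guesses when the basis changes, when each term first becomes noticeable, and the value of the term at that moment. Guessing update times goes back to Ben-David, Pál and Shalev-Shwartz (2009). The one-dimensional algorithm of Chen et al. also uses the fact that zero is a good prediction at much smaller scales.

### 3.2 Large depth: lower bounds

Let $B\subseteq[0,1]$. We say that $(\Theta,\mathcal X)$ *shatters $n$ levels over $B$* if there are signs $\varsigma_1,\dots,\varsigma_n$ with the following property. For every $\eta>0$ there are finite-valued Borel maps $\theta:B^n\to\Theta$ and $x_i:B^{i-1}\to\mathcal X$ such that

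$$
\big|\langle\theta(b),x_i(b_1,\dots,b_{i-1})\rangle-\varsigma_ib_i\big|\le\eta\qquad\text{for all } b\in B^n,\ i\le n. \tag{2}
$$

The next theorem is the core of the paper.

**Theorem 3.** *Let $n\ge1$ be an integer. If $\mathfrak n\ge n$, then $(\Theta,\mathcal X)$ shatters $n$ levels over $[0,1]$.*

*Proof sketch.* Compactness gives a single parameter $\theta$ and covariates $x_1,\dots,x_n$ that defeat all rules at once. Their entries lie in an ordered field with infinitesimals. We arrange that the entries are generalized power series, and that $\langle\theta,x_i\rangle$ involves cancellation in every basis built from the scales available before step $i$.

Multiplying the new scales by factors close to $1$ defines an embedding of ordered fields, so it preserves $\Theta$ and $\mathcal X$. By a Vandermonde argument, it upsets the cancellation at step $i$. At the right speed, it moves the $i$th prediction along a nonconstant real polynomial. Earlier predictions change only infinitesimally. So do later ones, provided that the later covariates move together with $\theta$. This gives $n$ independent controls. Appendix B has the full proof.

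**Theorem 4.** *If $\mathfrak n=\infty$, then $\mathcal R(T)\ge T/2$ and $\mathcal V(T)\ge T/2$ for every $T$. If $1\le\mathfrak n\le T$, then $\mathcal V(T)\gtrsim\mathfrak n\log(T/\mathfrak n)$.*

Theorems 1 and 4 together give the characterization.

**Corollary 5.** *The following are equivalent.*

1. *The cancellation depth is finite.*
2. *$\mathcal R(T)=O(\log T)$ and $\mathcal V(T)=O(\log T)$.*
3. *There is a horizon $T$ at which $\mathcal R(T)<T/2$ or $\mathcal V(T)<T/2$.*

## 4 Covariates of arbitrary scale

If only the direction of a covariate is constrained, changes of basis never help.

**Theorem 6.** *Suppose that $\mathcal X$ is also a cone. The following are equivalent.*

*(a) The cancellation depth is finite.*

*(b) There are a constant $C$ and finitely many bases such that, for each $\theta\in\Theta$, one of these bases $E$ satisfies*

$$
[\theta,x]_E\le C|\langle\theta,x\rangle|\qquad\text{for all }x\in\mathcal X.
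$$

*(c) For every basis $E$ there is $\epsilon>0$ such that, for all $\theta\in\Theta$ and $x\in\mathcal X$,*

$$
|\theta^E_{j+1}|\le\epsilon|\theta^E_j|\ \text{ for all } j<d\quad\Longrightarrow\quad|\langle\theta,x\rangle|\ge\epsilon\,[\theta,x]_E .
$$

*If they hold, then $\mathfrak n=0$ and $\max\{\mathcal R(T),\mathcal V(T)\}\lesssim d\log T+A$. Otherwise both quantities are at least $T/2$.*

Condition (c) is a first-order sentence about real numbers. If the two sets are described with rational coefficients, Tarski's algorithm therefore decides whether a nontrivial scale-invariant bound exists.

For $\Theta=\mathcal X=\mathbb R^d$, condition (c) holds when $d=1$. It fails when $d\ge2$, as $\theta=(1,\epsilon,0,\dots)$ and $x=(\epsilon,-1,0,\dots)$ show. This recovers the dichotomy of Chen et al.

Signs and zeros alone do not determine the answer. Let $\Theta$ and $\mathcal X$ be the cones over the curves $(1,s,s^2)$ and $(r^2+r^p,-2r,1)$, where $r,s\in[0,1]$. The inner product is $(s-r)^2+r^p$, which is positive except at $r=s=0$. For $p=2$, condition (b) holds in the standard basis with $C=4$. For $p=4$, condition (c) fails along $r=s\to0$.

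**Corollary 7.** *Let $\Theta$ be a semialgebraic closed convex cone, and let $\mathcal X=\{x:\langle\theta,x\rangle\ge0\text{ for all }\theta\in\Theta\}$ be its dual. If $\Theta$ is polyhedral, then $\max\{\mathcal R(T),\mathcal V(T)\}\lesssim d\log T+A$. Otherwise $\mathcal V(T)\ge T/2$ and*

$$
T/2\le\mathcal R(T)\le(T+\sqrt T)/2 .
$$

So nonnegative vectors admit scale-invariant bounds in every dimension, while positive semidefinite $2\times2$ matrices do not. The last display also shows that the constant $1/2$ for $\mathcal R$ in Theorem 4 is sharp.

## 5 High probability results

**Theorem 8.** *Let $\mathfrak n<\infty$. Let $(X_t)$ be predictable and $\mathcal X$-valued, and let $(Y_t)$ be adapted with $\mathbb E[e^{\alpha Y_t}\mid\mathcal F_{t-1}]\le e^{\alpha^2\sigma^2/2}$ for all real $\alpha$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $T\ge2$,*

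$$
\sup_{\theta\in\Theta}\frac{\langle\theta,S_T\rangle^2}{\theta^\top V_T\theta}\lesssim\sigma^2\Big(d(\mathfrak n+1)\log T+\log(1/\delta)+A\Big).
$$

No bound, moment condition or smoothness condition is placed on the covariates. By Theorem 4, the hypothesis $\mathfrak n<\infty$ is necessary.

Several questions remain. The upper and lower bounds on regret at positive finite depth differ by a factor $d$, and we give no general estimate of $A$. Our forecaster aggregates $T^{O(d(\mathfrak n+1))}$ experts, so it is not efficient in high dimension. We prove decidability only when $\mathcal X$ is a cone.

## Appendix A. Proofs from Section 3.1

### A.1 Proof of Lemma 2

Fix the rules and a constant $C\ge1$ from the definition of depth, and put $\eta=\epsilon/d$. An expert is specified by the following data:

- times $t_1<\dots<t_m$ with $m\le\mathfrak n$, and rules $E_i\in\mathcal E_i$ for $0\le i\le m$;
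- for each $t_i$, a multiple of $\epsilon$ in $[-1,1]$, which the expert outputs at that time;
- for each segment $(t_i,t_{i+1})$ and each coordinate $j$, a time $s\in\{1,\dots,T,\infty\}$ and a multiple $w$ of $\eta^2/C$ in $[-C,C]$.

There are at most $A_0(T/\epsilon^2)^{(\mathfrak n+1)(d+1)}$ choices.

During segment $i$ the expert knows the basis $E=E_i(x_{t_1},\dots,x_{t_i})$. Fix $j$ and let $v_t=(x_t)^E_j$. Coordinate $j$ contributes $0$ if $t<s$ or $v_s=0$, and $wv_t/v_s$ otherwise. The expert outputs the sum of the $d$ contributions.

Given $\theta$ and the sequence, choose the times and rules provided by the definition. At each $t_i$, round $\langle\theta,x_{t_i}\rangle$ to accuracy $\epsilon$.

For a given segment and coordinate, put $u=\theta_j^E$, so that $|uv_t|\le C$ throughout the segment. Let $s$ be the first time in the segment with $|uv_s|>\eta$, or $\infty$ if there is none. Before $s$, the contribution $0$ is within $\eta$ of $uv_t$. If $s<\infty$, choose $w$ within $\eta^2/C$ of $uv_s$. For $t\ge s$ in the segment,

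$$
\Big|\frac{wv_t}{v_s}-uv_t\Big|=|w-uv_s|\,\frac{|uv_t|}{|uv_s|}\le\frac{\eta^2}{C}\cdot\frac C\eta=\eta .
$$

Summing over $j$ gives error at most $\epsilon$. ∎

### A.2 Proof of Theorem 1

The bound on $\mathcal R(T)$ follows by integrating the tail in Theorem 8, with $\sigma=1$ by Hoeffding's lemma. That theorem is proved in Appendix D from Lemma 2.

We turn to regret. Since $\Theta$ is a cone, the infimum of the comparator loss is at most $T$. We may therefore consider only comparators with loss at most $2T$. These satisfy $|\langle\theta,x_t\rangle|\le L:=3\sqrt T$.

Take the $N$ experts of Lemma 2 with $\epsilon=T^{-2}$, so that $N\le A_0T^{10d(\mathfrak n+1)}$. Multiply their outputs by $L$ and clip them to $[-1,1]$. By the lemma applied to $\theta/L$, one of them stays within $3/T$ of the clipped comparator.

Clipping does not increase the comparator's loss, and the square loss is $4$-Lipschitz on $[-1,1]$. This expert's total loss thus exceeds that of $\theta$ by at most $12$. The loss is also $1/8$-exp-concave on $[-1,1]$, so exponential weights lose at most $8\log N$ to the best expert (Cesa-Bianchi and Lugosi, 2006, Section 3.3). ∎

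## Appendix B. Proofs from Section 3.2

### B.1 Tools

We use two standard facts about real closed fields (Marker, 2002, Sections 2.1 and 3.3).

**Transfer.** If $F\subseteq K$ are real closed, a first-order statement with parameters in $F$ holds in $F$ if and only if it holds in $K$. In particular, real semialgebraic sets and maps extend to every real closed $K\supseteq\mathbb R$. We write $\Theta(K)$ and $\mathcal X(K)$ for the extensions. For $\mathbb R\subseteq F\subseteq K$ and a tuple $a$ in $K$, let $F\langle a\rangle$ be the real closure of $F(a)$ in $K$. It consists of the values of real semialgebraic functions at tuples drawn from $F$ and $a$.

**Compactness.** A set of first-order sentences has a model if each of its finite subsets does.

We also need Hahn fields (Aschenbrenner, van den Dries and van der Hoeven, 2017, Chapter 3). Let $\Gamma$ be an ordered $\mathbb Q$-vector space. The field $\mathbb H_\Gamma$ consists of the formal series $a=\sum_{\gamma\in\Gamma}a_\gamma z^\gamma$ with real coefficients and well-ordered support. It is real closed.

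Write $\nu(a)$ for the least exponent of $a$, with $\nu(0)=\infty$. The sign of $a$ is that of its leading coefficient. The element $a$ is *infinite*, meaning that $|a|$ exceeds every real number, when $\nu(a)<0$. It is infinitesimal, written $a=o(1)$, when $\nu(a)>0$. If $\nu(a)\ge0$, let $\operatorname{st}(a)$ be its constant term.

**Embedding.** *Every real closed field $F\supseteq\mathbb H_\Delta$ embeds into some $\mathbb H_\Gamma$, with $\Gamma\supseteq\Delta$, by a map that is the identity on $\mathbb H_\Delta$.*

This is a standard consequence of Kaplansky's (1942) theorem, which says that a valued field of residue characteristic zero has a unique maximal immediate extension, up to isomorphism over that field. To derive it, let $\Gamma$ be the value group of the natural valuation on $F$. Extend $\delta\mapsto z^\delta$ from $\Delta$ to a multiplicative section $\Gamma\to F^{>0}$, which is possible because these groups are $\mathbb Q$-vector spaces. The valued field generated by $\mathbb H_\Delta$ and this section is isomorphic to the corresponding subfield of $\mathbb H_\Gamma$. Both $F$ and $\mathbb H_\Gamma$ are immediate extensions of it, and $\mathbb H_\Gamma$ is maximal. This gives the embedding, which preserves order because $F$ is real closed.

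The first lemma is the barycentric spanner argument (Awerbuch and Kleinberg, 2008).

**Lemma 9.** *Let $\mathcal S\subset\mathbb R^d$ be a finite spanning set and let $\theta\in\mathbb R^d$. There is a basis $E^*\subseteq\mathcal S$ such that $[\theta,x]_{E^*}\le d\,[\theta,x]_E$ for every $x$ and every basis $E\subseteq\mathcal S$.*

*Proof.* For $\eta>0$ put $w(e)=|\langle\theta,e\rangle|+\eta$. Choose $E^*$ to maximize $|\det E|/\prod_jw(e_j)$. Cramer's rule gives $|e^{E^*}_j|\,w(e_j^*)\le w(e)$ for every $e\in\mathcal S$. Hence

$$
|x_j^{E^*}|\,w(e^*_j)\le\sum_k|x^E_k|\,w(e_k).
$$

Let $\eta\to0$ along a sequence on which $E^*$ is constant. ∎

The second is a simple case of the existence of separated bases (Baur, 1982).

**Lemma 10.** *Let $\Delta\subseteq\Gamma$ and $\theta\in\mathbb H_\Gamma^d$. There is a basis $(e_j)$ with entries in $\mathbb H_\Delta$ such that the nonzero elements $u_j=\langle\theta,e_j\rangle$ have exponents $\nu(u_j)$ in distinct cosets of $\Delta$.*

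*Proof.* We construct such a basis for every subspace $U\subseteq\mathbb H_\Delta^d$, by induction on its dimension. If $\langle\theta,\cdot\rangle$ vanishes on $U$, any basis will do.

Otherwise choose $e_1\in U$ with $u_1\ne0$. Let $\pi$ keep only the terms of a series whose exponents lie in $\nu(u_1)+\Delta$. This map is $\mathbb H_\Delta$-linear, has one-dimensional image, and satisfies $\pi u_1\ne0$. Thus $U=\mathbb H_\Delta e_1\oplus U'$, where $U'=\{e\in U:\pi\langle\theta,e\rangle=0\}$. For $e\in U'$, no exponent of $\langle\theta,e\rangle$ lies in $\nu(u_1)+\Delta$. Apply the induction hypothesis to $U'$. ∎

### B.2 Proof of Theorem 3

Let $\mathbb R\subseteq F\subseteq K$ be real closed, and let $\theta,x\in K^d$. We say that $(\theta,x)$ *cancels over $F$* if $[\theta,x]_E$ is infinite for every basis $E$ with entries in $F$. This property is unaffected by enlarging $K$.

**Step 1: One sequence that defeats all rules.** Fix a real $C>0$ and nonempty finite sets of rules $\mathcal E_0,\dots,\mathcal E_{n-1}$, with memories $0,\dots,n-1$. We claim that there are $\theta\in\Theta$ and $x_1,\dots,x_n\in\mathcal X$ with

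$$
|\langle\theta,x_i\rangle|\le1,\qquad[\theta,x_i]_{E(x_1,\dots,x_{i-1})}>C\qquad(i\le n,\ E\in\mathcal E_{i-1}). \tag{3}
$$

Let $\mathcal E_i'$ be the finite set of rules that select $d$ of the vectors produced by the members of $\mathcal E_i$. Where the selected vectors are dependent, the rule returns the standard basis. Since $\mathfrak n\ge n$, some $\theta$ and some sequence violate the definition of depth at most $n-1$ for these rules and the constant $dC$.

Scan this sequence. Having chosen $t_1,\dots,t_i$, use the rule in $\mathcal E'_i$ that gives the basis $E^*$ of Lemma 9. Let $t_{i+1}$ be the first later time with $[\theta,x_t]_{E^*}>dC$. The scan must produce $n$ times, since otherwise the definition would be satisfied. By Lemma 9, the covariates at these times satisfy (3).

By compactness, there are a real closed $K\supseteq\mathbb R$ and points $\theta\in\Theta(K)$, $x_i\in\mathcal X(K)$ that satisfy (3) for all rules and all real $C$ at once. Thus $|\langle\theta,x_i\rangle|\le1$, and $(\theta,x_i)$ cancels over $\mathbb R\langle x_1,\dots,x_{i-1}\rangle$.

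**Step 2: Pass to power series.** Enlarging $K$ as needed, we construct $0=\Gamma_0\subseteq\dots\subseteq\Gamma_n$ and subfields $H_i=\mathbb H_{\Gamma_i}$ of $K$ such that

$$
x_1,\dots,x_i\in H_i^d,\qquad(\theta,x_j)\text{ cancels over }H_i\langle x_{i+1},\dots,x_{j-1}\rangle\ \text{ for all } j>i. \tag{4}
$$

Step 1 is the case $i=0$. The inductive step is the usual coheir construction from model theory.

Suppose (4) holds for $i-1$, and let $M=H_{i-1}\langle x_i\rangle$. Embed $M$ over $H_{i-1}$ into a Hahn field $H_i$. We seek a real closed field containing copies of $K$ and $H_i$ that agree on $M$, in which

$$
[\theta,x_j]_{E(h,x_{i+1},\dots,x_{j-1})}>C \tag{5}
$$

for every $j>i$, every real $C$, every tuple $h$ from $H_i$, and every real semialgebraic basis-valued map $E$.

These requirements form a set of first-order sentences. They consist of the axioms of real closed fields, the polynomial equalities and inequalities true in $K$, those true in $H_i$, and (5).

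A finite subset mentions finitely many elements of $H_i\setminus M$, and finitely many polynomial conditions on them over $M$. By transfer, we can replace these elements by elements of $M$ that meet the same conditions. The bases in (5) then have entries in

$$
M\langle x_{i+1},\dots,x_{j-1}\rangle=H_{i-1}\langle x_i,\dots,x_{j-1}\rangle,
$$

so (5) holds by the induction hypothesis. Thus $K$ itself is a model of the finite subset. Compactness gives the required field, which proves (4) for $i$.

Finally, embed $K$ over $H_n$ into a Hahn field $H=\mathbb H_\Gamma$. We now have $\theta\in\Theta(H)$ and, for every $i\le n$,

$$
x_i\in\mathcal X(H_i),\qquad|\langle\theta,x_i\rangle|\le1,\qquad(\theta,x_i)\text{ cancels over }H_{i-1}. \tag{6}
$$

**Step 3: A derivation detects each cancellation.** A $\mathbb Q$-linear map $\phi:\Gamma\to\mathbb Q$ defines a derivation of $H$ by

$$
\partial_\phi\sum_\gamma a_\gamma z^\gamma=\sum_\gamma\phi(\gamma)a_\gamma z^\gamma .
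$$

These derivations commute and do not enlarge supports. For $a\ne0$,

$$
\partial_\phi^ka=\big(\phi(\nu(a))^k+o(1)\big)a. \tag{7}
$$

Fix $i$ and take the basis of Lemma 10 with $\Delta=\Gamma_{i-1}$. Write $u_j=\langle\theta,e_j\rangle$ and $x_i=\sum_jv_je_j$. Below we omit the indices with $u_j=0$. By (6),

$$
\omega:=\min_j\nu(u_jv_j)<0 .
$$

The exponents $\nu(u_j)$ are distinct in the vector space $\Gamma/\Gamma_{i-1}$. We can therefore choose $\phi_i$ that vanishes on $\Gamma_{i-1}$ and makes the numbers $q_j=\phi_i(\nu(u_j))$ distinct. Put $\partial_i=\partial_{\phi_i}$. This derivation vanishes on $H_{i-1}$, so

$$
\partial_ie_j=0,\qquad\partial_ix_\ell=0\quad(\ell<i). \tag{8}
$$

Let $a_{ik}=\langle\partial_i^k\theta,x_i\rangle$. By (8), $a_{ik}=\sum_jv_j\partial_i^ku_j$. By (7),

$$
z^{-\omega}a_{ik}=\sum_jc_jq_j^k+o(1),\qquad c_j=\operatorname{st}(z^{-\omega}u_jv_j).
$$

Hence $\nu(a_{ik})\ge\omega$ for every $k$. The $c_j$ are not all zero and the $q_j$ are distinct. By the Vandermonde determinant, equality holds for some $k^*\le d-1$. Since $\nu(a_{i0})\ge0$, we have $k^*\ge1$.

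Define

$$
\rho_i=\max_{1\le k\le d-1}\frac{-\nu(a_{ik})}{k}\ \ge\ \frac{-\omega}{k^*}\ >0 .
$$

For $k\le d-1$ we have $\nu(a_{ik})+k\rho_i\ge0$, with equality for at least one $k\ge1$. For $k\ge d$ we have $\nu(a_{ik})+k\rho_i\ge\omega+(k^*+1)\rho_i>0$. Therefore

$$
P_i(s)=\sum_{k=0}^{d-1}\operatorname{st}\big(a_{ik}z^{k\rho_i}\big)\frac{s^k}{k!}
$$

is a nonconstant real polynomial with $|P_i(0)|\le1$.

**Step 4: Move the predictions independently.** For $s\in\mathbb R^n$, define $\Phi_s:H\to H$ by the Taylor series

$$
\Phi_s(a)=\sum_{\alpha\in\mathbb N^n}\Big(\prod_{i=1}^n\frac{(s_iz^{\rho_i})^{\alpha_i}}{\alpha_i!}\Big)\partial_1^{\alpha_1}\cdots\partial_n^{\alpha_n}a .
$$

The term indexed by $\alpha$ has support in $\operatorname{supp}(a)+\sum_i\alpha_i\rho_i$, and all $\rho_i$ are positive. By Neumann's lemma, the union of these supports is well ordered, and each exponent occurs in only finitely many terms. So the sum is defined, and such sums can be multiplied and regrouped.

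By the Leibniz rule, $\Phi_s$ is a homomorphism of $\mathbb R$-algebras. Also $\Phi_s(a)=(1+o(1))a$, so $\Phi_s$ preserves signs. It therefore maps $\Theta(H)$ and $\mathcal X(H)$ into themselves.

Let $s^{(i)}$ be $s$ with its $i$th entry replaced by zero. Put

$$
\theta(s)=\Phi_s(\theta)\in\Theta(H),\qquad x_i(s)=\Phi_{s^{(i)}}(x_i)\in\mathcal X(H).
$$

By (8), $\partial_\ell x_i=0$ for $\ell>i$. Hence $x_i(s)$ depends only on $s_1,\dots,s_{i-1}$.

Grouping the series for $\theta(s)$ by $\alpha_i$ gives

$$
\theta(s)=\sum_{k\ge0}\frac{(s_iz^{\rho_i})^k}{k!}\,\Phi_{s^{(i)}}(\partial_i^k\theta).
$$

Since $\Phi_{s^{(i)}}$ is a homomorphism that preserves leading terms, Step 3 yields

$$
\langle\theta(s),x_i(s)\rangle=\sum_{k\ge0}\frac{(s_iz^{\rho_i})^k}{k!}\,\Phi_{s^{(i)}}(a_{ik})=P_i(s_i)+o(1). \tag{9}
$$

**Finalizing the proof.** Choose the sign $\varsigma_i$ so that $\varsigma_iP_i(s)\to\infty$ as $s\to\infty$. Since $|P_i(0)|\le1$, the polynomial $\varsigma_iP_i$ takes every value in $[1,\infty)$.

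Fix a positive integer $L$. For each $i$ and each $m_i\in\{1,\dots,L\}$, choose a real $s_i(m_i)$ at which $P_i$ equals $\varsigma_im_i$. Dividing the parameters in (9) by $L$, we obtain finitely many points $\theta(m)\in\Theta(H)$ and $x_i(m_1,\dots,m_{i-1})\in\mathcal X(H)$ with

$$
\big|\langle\theta(m),x_i(m_1,\dots,m_{i-1})\rangle-\varsigma_im_i/L\big|\le1/L .
$$

This is a finite system of semialgebraic conditions with real coefficients. By transfer it has a real solution. For $b\in[0,1]^n$, set $m_i=\max\{1,\lceil Lb_i\rceil\}$. Then (2) holds with $\eta=2/L$. ∎

### B.3 Proof of Theorem 4

The first assertion follows from Theorem 3 and the next lemma.

**Lemma 11.** *If $(\Theta,\mathcal X)$ shatters $T$ levels over $\{0,1\}$, then $\mathcal R(T)\ge T/2$ and $\mathcal V(T)\ge T/2$.*

*Proof.* Let $Y_t$ be independent uniform signs. Put $b_t=\mathbf 1\{Y_t=\varsigma_t\}$, $X_t=x_t(b_1,\dots,b_{t-1})$ and $k=\sum_tb_t$. For $\eta\le1$, (2) gives

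$$
\langle\theta(b),S_T\rangle\ge k-\eta T,\qquad\theta(b)^\top V_T\theta(b)\le k+3\eta T .
$$

Letting $\eta\to0$ gives $\mathcal R(T)\ge\mathbb Ek=T/2$.

With the same signs as labels, every learner has expected loss at least $T$. The loss of $\theta(b)$ is at most $T-k+3\eta T$. Hence $\mathcal V(T)\ge T/2$. ∎

For the second assertion, split the horizon into $\mathfrak n$ blocks, each of length at least $m=\lfloor T/\mathfrak n\rfloor$. Draw $b_1,\dots,b_{\mathfrak n}$ independently from a fixed smooth density supported in $[1/4,3/4]$ with finite Fisher information. In block $i$, repeat the covariate $x_i(b_1,\dots,b_{i-1})$ of Theorem 3. Use conditionally independent $\pm1$ labels with mean $\varsigma_ib_i$.

Comparing with $\theta(b)$, the expected regret is at least

$$
\sum_i\sum_{t\in\text{block }i}\mathbb E(\hat y_t-\varsigma_ib_i)^2-T\eta^2 .
$$

During block $i$, the learner's only information about $b_i$ comes from that block's labels. By the van Trees inequality (Gill and Levit, 1995), every estimate based on $k$ such labels has mean squared error at least $c/(k+1)$, for an absolute $c>0$. Each block thus contributes at least $c\log(m+1)\ge c\log(T/\mathfrak n)$. Let $\eta\to0$. ∎

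## Appendix C. Proofs from Section 4

### C.1 Proof of Theorem 6

**(b) implies (a).** Condition (b) gives depth $0$ directly.

**(c) implies (b).** Suppose (b) fails. Fix a finite spanning set $\mathcal S$ and a real $C>0$. There is $\theta\in\Theta$ for which every basis in $\mathcal S$ violates the inequality in (b), with constant $dC$, at some $x$. Take the $x$ that belongs to the basis $E^*$ of Lemma 9. Then

$$
[\theta,x]_E>C|\langle\theta,x\rangle|\qquad\text{for every basis }E\subseteq\mathcal S .
$$

By compactness and embedding, there are $\theta\in\Theta(H)$ and $x\in\mathcal X(H)$, in a Hahn field $H$, that satisfy this for all real bases and all real $C$.

Take the real basis of Lemma 10 with $\Delta=0$. Order it by increasing $\nu(\theta_j^E)$, with zero coordinates last. For every real $\epsilon>0$, the pair $(\theta,x)$ violates the implication in (c) for this basis. By transfer, so does a real pair. Thus (c) fails.

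**(a) implies (c).** Suppose (c) fails for a basis $E$. Transfer this statement to $H=\mathbb H_{\mathbb Q}$ and take $\epsilon=z$. We obtain $\theta\in\Theta(H)$ and $x\in\mathcal X(H)$, with coordinates $u_j=\theta^E_j$ and $v_j=x^E_j$. The nonzero $u_j$ have distinct exponents, and

$$
\Big|\sum_ju_jv_j\Big|<z\max_j|u_jv_j| .
$$

Since $\mathcal X(H)$ is a cone, we can rescale $x$ so that the maximum equals $1$. Define

$$
g(s)=\sum_{j:\,u_j\ne0}\operatorname{st}(u_jv_j)\,e^{s\nu(u_j)} .
$$

This real analytic function vanishes at $0$. It is not identically zero, because the exponents are distinct.

For real $s$, the map $\Psi_s(\sum_\gamma a_\gamma z^\gamma)=\sum_\gamma a_\gamma e^{s\gamma}z^\gamma$ is an order-preserving automorphism of $H$ over $\mathbb R$. It preserves $\Theta(H)$ and $\mathcal X(H)$, and

$$
\langle\Psi_s\theta,\Psi_{s'}x\rangle=\Psi_{s'}\langle\Psi_{s-s'}\theta,x\rangle=g(s-s')+o(1).
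$$

The function $g$ has a constant nonzero sign $\varsigma$ on some interval $(0,s_0)$. Fix $T$ and $\eta>0$. Choose $s_1,\dots,s_T$ successively in this interval, decreasing so quickly that

$$
\Big|g\Big(\sum_{\ell\ge i}b_\ell s_\ell\Big)-b_ig(s_i)\Big|\le\frac\eta2|g(s_i)|\qquad\text{for all } b\in\{0,1\}^T,\ i\le T .
$$

This is possible because $g$ is continuous and $g(0)=0$. Put

$$
\theta(b)=\Psi_{\sum_\ell b_\ell s_\ell}\,\theta,\qquad x_i(b_1,\dots,b_{i-1})=|g(s_i)|^{-1}\,\Psi_{\sum_{\ell<i}b_\ell s_\ell}\,x .
$$

These points satisfy (2) in $H$, with all signs equal to $\varsigma$. By transfer, there are real points that do too. Lemma 11 gives $\mathcal R(T)\ge T/2$ for every $T$, so $\mathfrak n=\infty$ by Theorem 1.

The final assertions of the theorem follow from Theorems 1 and 4. ∎

### C.2 Proof of Corollary 7

Suppose $\Theta$ is polyhedral, and fix finitely many generators. By Carathéodory's theorem, each $\theta\in\Theta$ is a nonnegative combination of linearly independent generators. Complete each independent set of generators to a basis, and let $E$ be its dual basis. In the basis belonging to $\theta$, all terms $\theta_j^Ex_j^E$ are nonnegative for $x\in\mathcal X$. So (b) holds with $C=1$.

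Conversely, suppose (b) holds, and let $E$ be the basis assigned to $\theta$. Then

$$
\{x\in\mathcal X:\langle\theta,x\rangle=0\}=\{x\in\mathcal X:x_j^E=0\text{ whenever }\theta_j^E\ne0\}.
$$

There are finitely many sets of this form. Since $\Theta$ is the dual of $\mathcal X$, they are all the exposed faces of $\mathcal X$. Choose one exposing functional for each proper exposed face.

If $y\in\operatorname{span}\mathcal X\setminus\mathcal X$, a segment from a relative interior point of $\mathcal X$ to $y$ leaves through such a face. The chosen functional is then negative at $y$. Thus finitely many inequalities define $\mathcal X$ within its span. Hence $\mathcal X$ is polyhedral, and so is $\Theta$.

Theorem 6 now gives everything except the last upper bound. All predictions $\langle\theta,X_t\rangle$ are nonnegative, so Cauchy–Schwarz gives

$$
R_T\le\max\Big\{\sum_t(Y_t)_+^2,\ \sum_t(Y_t)_-^2\Big\}\le\frac12\Big(T+\Big|\sum_tY_t\Big|\Big).
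$$

Finally, $\mathbb E|\sum_tY_t|\le\sqrt T$. ∎

## Appendix D. Proofs from Section 5

### D.1 Proof of Theorem 8

Fix $T\ge2$ and take the $N\le A_0T^{10d(\mathfrak n+1)}$ experts of Lemma 2 with $\epsilon=T^{-2}$. For each expert, the sequence $g_t=g_t(X_1,\dots,X_t)$ is predictable. Hence

$$
\exp\Big(\alpha\sum_{s\le t}g_sY_s-\frac{\alpha^2\sigma^2}2\sum_{s\le t}g_s^2\Big)
$$

is a supermartingale for every real $\alpha$. Markov's inequality with $\alpha=\pm r/(4\sigma^2)$ gives

$$
\mathbb P\Big(\Big|\sum_{t\le T}g_tY_t\Big|>r,\ \sum_{t\le T}g_t^2\le4\Big)\le2e^{-r^2/(8\sigma^2)} .
$$

Also $\mathbb P(\max_{t\le T}|Y_t|>r)\le2Te^{-r^2/(2\sigma^2)}$. Take

$$
r^2=8\sigma^2\log\frac{2T^2(N+T)}{\delta}.
$$

With probability at least $1-\delta/T^2$, none of these $N+1$ events occurs. Assume this is the case.

If $\theta^\top V_T\theta=0$, then $\langle\theta,S_T\rangle=0$. Otherwise rescale $\theta$ so that $\theta^\top V_T\theta=1$. Then $|\langle\theta,X_t\rangle|\le1$ for all $t\le T$, so some expert approximates these predictions within $\epsilon$. That expert has $\sum_tg_t^2\le(1+\epsilon\sqrt T)^2\le4$. Therefore

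$$
|\langle\theta,S_T\rangle|\le\Big|\sum_{t\le T}g_tY_t\Big|+\epsilon T\max_{t\le T}|Y_t|\le2r .
$$

Thus $R_T\le4r^2$. A union bound over $T\ge2$ completes the proof. ∎
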